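# The Oracle Complexity of Regularization Paths for Convex Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many gradient evaluations are needed to approximate an entire nuclear norm regularization path. For a smooth convex loss and accuracy ε, one solution costs $O(\varepsilon^{-1/2})$ evaluations, and an optimal grid combined with an optimal solver costs $O(\varepsilon^{-1})$. We show that the whole path costs $\tilde\Theta(\varepsilon^{-4/5})$, and we find the tight dependence on the matrix size. The upper bound is deterministic, and the lower bound holds for randomized algorithms. The same bounds hold for semidefinite problems parameterized by the trace. The method also gives the tight bound $\tilde\Theta(\varepsilon^{-2/3})$ for $\ell_1$ and group lasso paths. For non-smooth Lipschitz losses, it shows that the whole path has the same worst-case cost as one solution, up to logarithms.

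## 1 Introduction

We ask how much information about a convex loss $f$ is needed to solve

$$\min_{Z\in\mathbb R^{m\times n}} f(Z)\quad \text{s.t.}\quad \|Z\|_*\le t \tag{1}$$

to accuracy ε for all $t\in[0,T]$ at once. We ask the same for the semidefinite problem

$$\min_{X\in\mathbb S^{p\times p}} f(X)\quad \text{s.t.}\quad \operatorname{Tr}(X)=t,\ \ X\succeq 0. \tag{2}$$

For Problem (1) we put $p=\min(m,n)$. Unless stated otherwise, $f$ is defined on the whole space and is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz in the Frobenius norm. Bounds are expressed in terms of $E=LT^2/\varepsilon$.

**Motivation and Applications.** In matrix completion and low-rank regression, the right value of $t$ is rarely known in advance, so one computes the whole path. Giesen, Jaggi and Laue [2012a] gave a path algorithm with a continuous guarantee for such semidefinite problems. It calls a solver $O(1/\varepsilon)$ times. They also reported that in experiments a path often costs little more than one solution.

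Later work reduced the number of solver calls to the optimal $O(\sqrt E)$ [Giesen et al., 2012b]. With an accelerated solver [Nesterov, 2004], this gives $O(E)$ gradient evaluations in total. Neither factor can be improved on its own. This leaves open whether the true cost of a path is that of one solution, the product of the two factors, or something in between.

**Contributions.** We prove that for all $p\ge2$ the oracle complexity of the path is

$$\tilde\Theta\Big(\sqrt E\cdot\min\{p,\,E^{1/5}\}^{3/2}\Big)$$

for both problems (Theorems 13 and 14). The table lists our results for large dimensions, without logarithmic factors. Each entry in the last column is tight.

| Regularizer and loss | One solution | Optimal grid and solver | Entire path |
|---|---|---|---|
| nuclear norm, smooth | $E^{1/2}$ | $E$ | $E^{4/5}$ |
| $\ell_1$-norm, smooth | $E^{1/3}$ | $E^{5/6}$ | $E^{2/3}$ |
| nuclear norm, $\Gamma$-Lipschitz, $E=\Gamma T/\varepsilon$ | $E^{2}$ | $E^{5/2}$ | $E^{2}$ |

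The main idea is that the grid points cannot all be hard. Let $L=T=1$, and consider penalty values at distance about $s$ from the end of the path. About $\sqrt{sE}$ grid points suffice there. We show that their solutions lie close to an $r\times r$ block with $r=O(1/s)$. This block can be located during the optimization, and optimizing over it costs $\tilde O(\min\{r^2,(rE)^{1/3}\})$ calls. The worst case is $r=E^{1/5}$. Our lower bound realizes this case by placing $E^{2/5}$ independent problems, each of cost $E^{2/5}$, along one path.

We measure accuracy by the error in the objective. The lower bound therefore also applies to the stronger duality gap criterion of [Giesen et al., 2012a]. We count oracle calls only and make no claim about running time.

**Related Work.** The number of grid points is studied in [Giesen et al., 2012b, Mairal and Yu, 2012, Ndiaye et al., 2019]. Our grid is a version of the sandwich algorithm [Rote, 1992]. Liu and Grigas [2023] and Dong et al. [2025] bound the total work for a path, but they assume strong convexity and further regularity.

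For a single problem on the $\ell_1$-ball, Guzmán and Nemirovski [2015] proved the lower bound $\Omega(E^{1/3})$. It was recently matched, up to logarithms, by Martínez-Rubio et al. [2026] and Loginov et al. [2026]. From the former we take the principle that each step gives either a large descent or a deep cut. From the latter we take the use of random offsets to hide the terms of a smoothed maximum. Neither paper considers paths.

Our solver also uses the center of gravity method [Levin, 1965], a line search as in [Chen et al., 2017], and the aggregation of cuts into certificates [Nemirovski et al., 2010]. Lemma 3 is an approximate complementarity bound of the type used by Ding et al. [2021]. Moment estimates like the one in Lemma 7 go back to König et al. [1998].

**Notation.** We write $A\bullet A'=\operatorname{Tr}(A^TA')$. The Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$, and $B$ is the nuclear norm unit ball. The symbols $\tilde O$ and $\tilde\Theta$ hide absolute constants and powers of $\log E$, but no dependence on the dimension.

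Replacing $f$ by $f(T\,\cdot)/(LT^2)$, we assume in all proofs that $L=T=1$ and $\varepsilon=1/E\le 1/2$. Then [Nesterov, 2004, Theorem 2.1.5]

$$\tfrac12\|\nabla f(X)-\nabla f(Y)\|^2\le f(X)-f(Y)-\nabla f(Y)\bullet(X-Y)\le\tfrac12\|X-Y\|^2. \tag{3}$$

Hence $\|\nabla f(X)-\nabla f(Y)\|^2\le(\nabla f(X)-\nabla f(Y))\bullet(X-Y)$, and the map $X\mapsto X-\nabla f(X)$ is nonexpansive.

We use two facts on log-concave probability densities [Lovász and Vempala, 2007, Section 5]:

- Every closed halfspace containing the centroid has probability at least $1/e$.
- A one-dimensional marginal $\xi$ with $\mathbb E\xi^2\le v^2$ satisfies $\Pr(|\xi|>av)\le e^{1-a}$ for all $a>0$.

## 2 The Duality Gap

For $\lambda\ge0$, consider the penalized objective

$$F_\lambda(X)=f(X)+\lambda\|X\|_*,\qquad X\in B.$$

Fix a minimizer $X_\lambda$, and put $F_\lambda^*=F_\lambda(X_\lambda)$ and $W_\lambda=-\nabla f(X_\lambda)$. We use the duality gap of the regularizer to locate $X_\lambda$.

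**Definition 1.** *The gap of $X\in B$ and $W\in\mathbb R^{m\times n}$ is*

$$D_\lambda(X,W)=\lambda\|X\|_*+(\|W\|_2-\lambda)_+-W\bullet X .$$

This is the Fenchel–Young gap of the function $\psi$ that equals $\lambda\|\cdot\|_*$ on $B$ and $+\infty$ elsewhere. It is nonnegative and convex in each argument. If $W\in\partial\psi(Y)$, then

$$\psi(X)=\psi(Y)+W\bullet(X-Y)+D_\lambda(X,W)\qquad\text{for all }X\in B. \tag{4}$$

By optimality, $W_\lambda\in\partial\psi(X_\lambda)$.

**Definition 2.** *A pair $(Z,W)$ with $Z\in B$ is a Δ-certificate at λ if*

$$F_\lambda(Z)-F^*_\lambda+D_\lambda(X_\lambda,W)\le\Delta\qquad\text{and}\qquad\|W-W_\lambda\|\le4\sqrt\Delta .$$

For $0\le r\le p$, let the columns of $U$ and $V$ be $r$ leading left and right singular vectors of $W$. Define the subspace $\mathcal M_r(W)=\{UMV^T: M\in\mathbb R^{r\times r}\}$. The orthogonal projection onto it is $\Pi X=UU^TXVV^T$, which maps $B$ into $B$.

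**Lemma 3.** *Let $0<\gamma\le\lambda$, and suppose that at most $r$ singular values of $W$ exceed $\lambda-\gamma$. Then every $X\in B$ satisfies*

$$\|X-\Pi X\|^2\le 2D_\lambda(X,W)/\gamma .$$

*Proof.* Let $\lambda'=\max(\lambda,\|W\|_2)$. Split unit vectors as $x=x'+x''$ and $y=y'+y''$, with $x'=UU^Tx$ and $y'=VV^Ty$. Put $z=\|x''\|^2+\|y''\|^2$. By the inequality of arithmetic and geometric means,

$$x^TWy\le\lambda'\|x'\|\|y'\|+(\lambda'-\gamma)\|x''\|\|y''\|\le\lambda'-\gamma z/2 .$$

Also $\|xy^T-\Pi(xy^T)\|^2=1-\|x'\|^2\|y'\|^2\le z$.

Apply both bounds to the terms of a singular value decomposition $X=\sum_j\sigma_jx_jy_j^T$. Since $\sum_j\sigma_j\le1$, the Cauchy–Schwarz inequality gives

$$\|X-\Pi X\|^2\le\sum_j\sigma_jz_j\le\frac2\gamma\big(\lambda'\|X\|_*-W\bullet X\big)\le\frac2\gamma D_\lambda(X,W).\qquad\square$$

## 3 Approximating Solution Paths

**Definition 4.** *An ε-path assigns to every $t\in[0,T]$ a feasible point whose objective value is within ε of the optimum. An oracle call returns $f$ and $\nabla f$ at an arbitrary point. The oracle complexity of the path is the least $q$ such that some algorithm, for every admissible $f$, makes at most $q$ calls and then outputs an ε-path with probability at least $1/2$.*

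### 3.1 Stability of Dual Solutions

Put $\nu=\|W_0\|_2$ and $\omega=\|\nabla f(0)\|_2$. The zero matrix minimizes $F_\omega$, and smoothness gives $|\omega-\nu|\le1$. The next lemma shows that the path ends at the penalty ν, and that few singular values can be close to λ when λ is far from ν.

**Lemma 5.**

*(a) If $\nu>0$ and $\lambda\le\nu$, then $F_\lambda^*=f(X_0)+\lambda$. If moreover $\lambda<\nu$, then every minimizer of $F_\lambda$ has nuclear norm one. Both claims also hold for negative λ.*

*(b) Let $\lambda=\nu+s$ with $s>0$, and let $\|W-W_\lambda\|\le4\sqrt s$. Then at most $100/s$ singular values of $W$ exceed $\lambda-s/2$.*

*Proof.* Optimality of $X_0$ gives $W_0\bullet X_0=\nu$. If $\nu>0$, this forces $\|X_0\|_*=1$. By convexity, $f(X)\ge f(X_0)+\nu(1-\|X\|_*)$ on $B$, which proves (a).

For (b), let $a=\|X_0\|_*-\|X_\lambda\|_*\le1$. We have $W_\lambda\bullet(X_0-X_\lambda)\le\lambda a$ and $W_0\bullet(X_0-X_\lambda)\ge\nu a$. Therefore

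$$\|W_\lambda-W_0\|^2\le(W_\lambda-W_0)\bullet(X_0-X_\lambda)\le sa\le s .$$

So $\|W-W_0\|^2\le25s$. Mirsky's inequality states that $\sum_i(\sigma_i(W)-\sigma_i(W_0))^2\le\|W-W_0\|^2$. Each singular value of $W$ above $\lambda-s/2=\nu+s/2$ contributes at least $s^2/4$ to this sum. □

### 3.2 Solving at a Fixed Parameter Value

Our solver is a center of gravity method in which volume is replaced by a measure adapted to Lemma 3.

**Definition 6.** *A probability measure μ with an even log-concave density is an $(N,\zeta)$-prior for a set $Q$ if, for all $X\in Q$ and all $A_1,\dots,A_N$ of Frobenius norm at most one,*

$$\mu\{Y:\ |A_k\bullet(Y-X)|\le\zeta\ \text{ for all }k\}\ \ge\ e^{-N/3}.$$

**Lemma 7.** *Let $Q\subseteq B$ lie within distance ρ of $\mathcal M_r(W)$. Suppose that $N\ge9$ and $\theta>0$ satisfy $\rho^2\le N\theta^2$ and at least one of*

$$\text{(i)}\ \ r\le N^2\theta^2,\qquad\qquad\text{(ii)}\ \ 6r^2\ln(2+2/\theta)\le N .$$

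*Then $Q$ has an $(N,\zeta)$-prior with $\zeta=72\,\theta\ln(2eN)$, whose variance in every direction is $O(1+\theta^2)$.*

*Proof.* We take a product of measures on $\mathcal M_r(W)$ and on its orthogonal complement. It suffices that each factor satisfies the condition of Definition 6 with margin $\zeta/2$ and probability $e^{-N/6}$.

Suppose a factor has standard deviation at most $36\theta$ in every direction. By the tail bound, the symmetric set $S=\{Y:|A_k\bullet Y|\le\zeta/2\text{ for all }k\}$ has measure at least $1/2\ge e^{-N/12}$. For such a factor, we only need to show that translating $S$ by the corresponding component of $X$ multiplies its measure by at least $e^{-N/12}$.

*The complement.* Use the centered Gaussian with covariance $6\theta^2I$. Translating a symmetric set by $X'$ multiplies its measure by $e^{-\|X'\|^2/(12\theta^2)}$ times an average of hyperbolic cosines. For $\|X'\|\le\rho$, this is at least $e^{-N/12}$.

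*The block in case (i).* Use the density proportional to $e^{-\beta\|M\|_*}$ on $\mathbb R^{r\times r}$, with $\beta=N/12$. A translation of nuclear norm at most one multiplies this density by at least $e^{-\beta}$.

It remains to bound the variance. The vector field $M\mapsto MM^TM$ has divergence $(2r+1)\|M\|^2$. Almost everywhere, its inner product with $\nabla\|M\|_*$ is $\sum_i\sigma_i(M)^3$. Integration by parts gives

$$\beta\,\mathbb E\sum_i\sigma_i^3=(2r+1)\,\mathbb E\|M\|^2 .$$

By Hölder's inequality, $\mathbb E\|M\|^2\le r^{1/3}(\mathbb E\sum_i\sigma_i^3)^{2/3}$. Together these yield $\mathbb E\|M\|^2\le9r^3/\beta^2$. The density is invariant under signed permutations of rows and of columns, so its covariance is a multiple of the identity. The variance in each direction is thus at most $9r/\beta^2\le(36\theta)^2$.

*The block in case (ii).* Use the uniform measure on the Frobenius ball of radius two. The ball of radius $\min(\theta,1)$ around $\Pi X$ has measure at least $(2+2/\theta)^{-r^2}\ge e^{-N/6}$, which gives the condition directly. □

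Now fix λ and drop it from $F_\lambda$, $F^*_\lambda$ and $D_\lambda$. For any matrix $Y$, define the proximal step

$$Y^+=\arg\min_X\ \nabla f(Y)\bullet X+\psi(X)+\tfrac12\|X-Y\|^2 ,$$

and put $G_Y=Y-Y^+$ and $W_Y=G_Y-\nabla f(Y)$. Then $W_Y\in\partial\psi(Y^+)$.

**Lemma 8.** *For all $Y$ and all $X\in B$,*

$$F(X)\ge F(Y^+)+G_Y\bullet(X-Y)+\tfrac12\|G_Y\|^2+D(X,W_Y), \tag{5}$$

$$\|W_Y-W_\lambda\|\le\|G_Y\|+\sqrt{2(F(Y^+)-F^*)} . \tag{6}$$

*Given matrices $Z,C$ and $\eta>0$, one can find with $O(\log(2+\|C-Z\|^2/\eta))$ oracle calls a point $Y$ such that*

$$G_Y\bullet(Z-Y)\ge-\eta\qquad\text{and}\qquad G_Y\bullet(C-Y)\ge-\eta . \tag{7}$$

*Proof.* By (3), $f(X)\ge f(Y^+)+\nabla f(Y)\bullet(X-Y^+)-\frac12\|G_Y\|^2$. Adding (4) at $Y^+$ gives (5).

Nonexpansiveness gives $\|W_Y+\nabla f(Y^+)\|\le\|G_Y\|$. Applying (3) and (4) at $X_\lambda$ gives $\frac12\|\nabla f(Y^+)+W_\lambda\|^2\le F(Y^+)-F^*$. This proves (6).

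For (7), let $Y=Z+w(C-Z)$ with $w\in[0,1]$, and put $\phi(w)=G_Y\bullet(C-Z)$. The two left-hand sides are $-w\phi(w)$ and $(1-w)\phi(w)$. Take $w=0$ if $\phi(0)\ge0$, and $w=1$ if $\phi(1)\le0$. Otherwise φ changes sign. Since $Y\mapsto Y^+$ is nonexpansive, φ is $2\|C-Z\|^2$-Lipschitz, and bisection finds $w$ with $|\phi(w)|\le\eta$. □

Algorithm 1 improves a certificate. Its output includes a new dual matrix, which localizes the next run.

**Algorithm 1** Halving a Certificate

```
Input: Δ-certificate (Z,W),
       (N,ζ)-prior μ for Q = {X ∈ B : D(X,W) ≤ Δ}
Set κ := Δ/(4ζ), η := min(κ², Δ)/4, P := the whole space.
while μ(P) ≥ exp(−N/3)
   Let C be the centroid of μ restricted to P.
   Find Y satisfying (7). If F(Y⁺) < F(Z), set Z := Y⁺.
   if ‖G_Y‖ ≤ κ
      Record the cut (G_k, C_k, W_k) := (G_Y, C, W_Y).
      Set P := P ∩ {X : G_k • (X − C_k) < 0}.
Find convex weights α with Σ α_k G_k • (X − C_k) ≥ −Δ/4 on Q.
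Output: (Z, Σ α_k W_k)
```

**Lemma 9.** *Algorithm 1 returns a $\Delta/2$-certificate after at most $N+64\zeta^2/\Delta$ rounds.*

*Proof.* By (5) and (7), every round satisfies, with $Z$ taken before its update,

$$F(Y^+)+\tfrac12\|G_Y\|^2\le F(Z)+\eta, \tag{8}$$

$$F(X)\ge F(Y^+)+G_Y\bullet(X-C)+D(X,W_Y)-\eta\qquad\text{for all } X\in B. \tag{9}$$

By (8), a round without a cut decreases $F(Z)$ by at least $\kappa^2/4$. There are thus at most $4\Delta/\kappa^2=64\zeta^2/\Delta$ such rounds. A cut multiplies $\mu(P)$ by at most $1-1/e<e^{-1/3}$, so there are at most $N$ cuts.

Suppose that after the loop some $X\in Q$ has $G_k\bullet(X-C_k)<-\Delta/4$ for all $k$. Since $\zeta\|G_k\|\le\Delta/4$, the set $P$ then contains every $Y$ with $|G_k\bullet(Y-X)|\le\zeta\|G_k\|$ for all $k$. Definition 6 gives $\mu(P)\ge e^{-N/3}$, a contradiction. Hence $\max_kG_k\bullet(X-C_k)\ge-\Delta/4$ on the compact convex set $Q$. The weights α therefore exist by the minimax theorem, and finding them needs no oracle calls.

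Let $\bar W=\sum_k\alpha_kW_k$. By Definition 2, $X_\lambda\in Q$. Average (9) at $X=X_\lambda$ over the cuts, and use convexity of $D$ in its second argument. For the final $Z$ this gives

$$F(Z)-F^*+D(X_\lambda,\bar W)\le\Delta/4+\eta\le\Delta/2 .$$

Finally, (8) shows that $\|G_Y\|^2+2(F(Y^+)-F^*)\le5\Delta/2$ in every round. By (6), each $W_k$ is within $\sqrt{5\Delta}\le4\sqrt{\Delta/2}$ of $W_\lambda$, and so is $\bar W$. □

**Lemma 10.** *Let $\lambda\in[0,\nu+1]$, $s=\max(\lambda-\nu,\varepsilon)$ and $r=\min(p,\lfloor100/s\rfloor)$. Without knowing ν, one can minimize $F_\lambda$ to accuracy $\varepsilon/2$ with*

$$\tilde O\Big(s^{-1/2}+\min\big\{r^2,\ (r/\varepsilon)^{1/3}\big\}\Big)$$

*oracle calls.*

*Proof.* Take a proximal step from $Y=0$. Then $\|G_Y\|\le1$, and (5) gives

$$F(Y^+)-F^*+D(X_\lambda,W_Y)\le\|G_Y\|-\tfrac12\|G_Y\|^2\le\tfrac12 .$$

With (6), this shows that $(Y^+,W_Y)$ is a 1-certificate. We now repeat Algorithm 1 until $\Delta\le\varepsilon/2$.

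Before each run, let $\rho_j$ be the largest distance from a point of $Q$ to $\mathcal M_j(W)$, and set

$$N=\min_{0\le j\le p}\Big\lceil 9+\rho_j/\sqrt\Delta+\min\big\{6j^2\ln(4/\sqrt\Delta),\ (j/\Delta)^{1/3}\big\}\Big\rceil .$$

Lemma 7 applies to the minimizing $j$ with $\theta^2=N\Delta$. By Lemma 9, the run takes $O(N\log^2N)$ rounds.

The choice $j=0$ shows that $N=O(\Delta^{-1/2})$, so the prior has variance $O(1)$ in every direction. Jensen's inequality, the tail bound and $\mu(P)\ge e^{-N/3}$ then give $\|C\|=O(N)$. Each round therefore uses $O(\log(1/\varepsilon))$ calls.

If $\Delta\ge s/2$, then $N=O(s^{-1/2})$. Otherwise $s>2\Delta>\varepsilon$, so $s=\lambda-\nu$ and Lemma 5(b) applies to $W$. Lemma 3 with $\gamma=s/2$ then gives $\rho_r^2\le4\Delta/s$, and the choice $j=r$ yields the claimed bound. There are $O(\log(1/\varepsilon))$ runs. □

### 3.3 An Algorithm for the Entire Path

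Put $\delta=\varepsilon/2$ and $\lambda_{\min}=\max(0,\omega-1)$, so that $\lambda_{\min}\le\nu$. We assume $\omega>0$, since otherwise the zero matrix is optimal for every $t$.

**Algorithm 2** Approximate Solution Path

```
Start with the grid {λmin, ω}. Write t_λ for ‖Z_λ‖_*.
Let Z_λmin be a δ-minimizer of F_0 (Lemma 10), and Z_ω := 0.
while there are neighbors a < b with (b − a)(t_a − t_b) > 3δ
   Insert λ := (a + b)/2 into the grid.
   Let Z_λ be a δ-minimizer of F_λ (Lemma 10).
Output for t ≥ t_λmin: the matrix Z_λmin.
Output for other t: take neighbors a < b with t_b ≤ t < t_a,
   and return αZ_a + (1 − α)Z_b, where αt_a + (1 − α)t_b = t.
```

**Lemma 11.** *Algorithm 2 returns an ε-path for Problem (1). For every $s\ge\varepsilon$, its grid has $O(\sqrt{s/\varepsilon}+\log(1/\varepsilon))$ points in $[0,\nu+s]$.*

*Proof.* Every $Z_\lambda$ is a δ-minimizer of $F_\lambda$. For $\lambda=\lambda_{\min}>0$ this follows from Lemma 5(a).

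The output for $t\ge t_{\lambda_{\min}}$ is feasible and δ-optimal over all of $B$. For other $t$, the output is feasible by convexity. If $\|X\|_*\le t$, then $f(Z_a)\le f(X)+a(t-t_a)+\delta$, and likewise for $b$. Hence

$$\alpha f(Z_a)+(1-\alpha)f(Z_b)\le f(X)+\delta+\alpha(1-\alpha)(b-a)(t_a-t_b)\le f(X)+\varepsilon .$$

To count grid points, choose a minimizer $X_\lambda$ for negative λ as well. The function $t^*(\lambda)=\|X_\lambda\|_*$ is nonincreasing, with values in $[0,1]$. Suppose that an interval $[a,b]$ of length $h$ is split. Adding the inequalities

$$F_a(Z_a)\le F_a(X_{a-h})+\delta,\qquad F_{a-h}(X_{a-h})\le F_{a-h}(Z_a)$$

gives $t_a\le t^*(a-h)+\delta/h$. Similarly, $t_b\ge t^*(b+h)-\delta/h$. Thus

$$t^*(a-h)-t^*(b+h)>\delta/h .$$

The total decrease of $t^*$ is at most one, so at most $3h/\delta$ intervals of length $h$ are split. Each has $b+h\ge\nu$ by Lemma 5(a), so at most $s/h+3$ of them have their midpoint in $[0,\nu+s]$. Summing $\min\{3h/\delta,\ s/h+3\}$ over the successively halved lengths $h\in[\delta/3,1]$ proves the claim. □

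The next lemma passes between the two problems.

**Lemma 12.** *Let $r\le p$, and let $\varphi$ be convex and 1-smooth on $\mathbb S^{r\times r}$. Suppose that $\varphi$ is Λ-Lipschitz in the nuclear norm on the nuclear norm unit ball. Put*

$$f(Z)=\varphi(S)-\Lambda\operatorname{Tr}(S),$$

*where $S$ is the symmetric part of the leading $r\times r$ block of $Z$. Then $f$ is convex and 1-smooth. An ε-path for $f$ in Problem (1) or (2) yields, without oracle calls, an ε-path for $\varphi$ in Problem (2) of size $r$.*

*Proof.* The first claim holds because $Z\mapsto S$ is a linear contraction. Let $Z$ be ε-optimal at $t$. Then $\|S\|_*\le t$. Let $S_+$ be the positive part of $S$, and put $X=S_++(t-\operatorname{Tr}S_+)I/r$. This matrix is positive semidefinite with trace $t$. Also $X-S\succeq0$, so $\|X-S\|_*=t-\operatorname{Tr}S$.

An optimal solution $X^*$ for $\varphi$, padded with zeros, is feasible for $f$. Therefore

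$$\varphi(X)-\Lambda t\le f(Z)\le\varphi(X^*)-\Lambda t+\varepsilon .\qquad\square$$

**Theorem 13.** *For Problems (1) and (2), a deterministic algorithm computes an ε-path with*

$$\tilde O\big(\sqrt E\,\min\{p,E^{1/5}\}^{3/2}\big)$$

*oracle calls. In particular, $\tilde O(E^{4/5})$ calls suffice in every dimension.*

*Proof.* For Problem (1), group the penalty values used by Algorithm 2 according to whether $\max(\lambda-\nu,\varepsilon)\in(s/2,s]$, where $s=2^j\varepsilon\le2$. There are $O(\log E)$ groups. Put $r=\min(p,200/s)$, so that $\sqrt s=O(r^{-1/2})$. By Lemmas 10 and 11, one group costs

$$\tilde O\Big(\sqrt{sE}\,\big(s^{-1/2}+\min\{r^2,(rE)^{1/3}\}\big)\Big)\le\tilde O\Big(\sqrt E\,\big(1+\min\{r^{3/2},\ r^{-1/6}E^{1/3}\}\big)\Big).$$

The last minimum is at most $p^{3/2}$. It is also at most $E^{3/10}$, the common value of its two terms at $r=E^{1/5}$.

For Problem (2) with loss $\varphi$, apply Lemma 12 with $r=m=n=p$ and $\Lambda=\|\nabla\varphi(0)\|+1$. □

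### 3.4 Optimality

**Theorem 14.** *There is an absolute constant $E_0$ such that, for $E\ge E_0$ and $p\ge2$, the oracle complexity of the path for each of Problems (1) and (2) is*

$$\Omega\big(\sqrt E\,\min\{p,E^{1/5}\}^{3/2}\big).$$

*Proof.* We construct a random loss $\varphi$ on $\mathbb S^{r\times r}$ and apply Lemma 12. The parameters are

$$r=\min\{p,\lfloor E^{1/5}/10\rfloor\},\qquad d=\tbinom r2,\qquad J=4d,$$

$$u=30\varepsilon,\qquad g=\sqrt{u/J},\qquad b=4\sqrt u,\qquad K=\big\lfloor 1/(2b\sqrt r)\big\rfloor .$$

As $E\to\infty$, we have $K\to\infty$ uniformly in $p$. For large $E$ we also have $r\ge2$ and $Kd=\Omega(r^{3/2}\sqrt E)$. We show that $q\le Kd/400$ calls do not suffice.

The loss depends on $X$ through $\tau=\operatorname{Tr}(X)/\sqrt r$ and the vector $x\in\mathbb R^d$ of entries above the diagonal. The map $X\mapsto(\tau,x)$ is a linear contraction. For $1\le i\le K$, put $\tau_i=1/(2\sqrt r)+ib$ and $t_i=\sqrt r\,\tau_i\in[1/2,1]$.

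*Step 1: one problem for each $t_i$.* Call a pair $(i,j)\in[K]\times[d]$ an *item*. Each item has $2J$ *cells* $(\xi,c)\in\{\pm1\}\times\{0,\dots,J-1\}$. Independently for every item, choose a *true cell* $(\xi_{ij},c_{ij})$ uniformly at random. Define

$$h_i(x)=\max\Big\{g\|x\|_\infty-2u,\ \max_j\,(g\xi_{ij}x_j-g^2c_{ij})\Big\},$$

$$H_i(x)=\min_y\ h_i(y)+\tfrac12\|x-y\|^2 .$$

The Moreau envelope $H_i$ is convex, 1-smooth and $g$-Lipschitz, and $h_i-g^2/2\le H_i\le h_i$. Every $h_i$ lies between $g\|x\|_\infty-2u$ and $g\|x\|_\infty$. Hence $|H_i-H_k|\le2u$ everywhere, for all $i,k$.

*Step 2: joining the problems.* Let $A_i(\tau,x)=\tau_i\tau-\tau_i^2/2+H_i(x)$. Let $\chi(y)$ equal $0$ for $y\le-u$, $(y+u)^2/(4u)$ for $|y|\le u$, and $y$ for $y\ge u$. Put

$$\Phi=A_1+\sum_{i<K}\chi(A_{i+1}-A_i),\qquad\varphi(X)=\Phi(\tau,x)/10 .$$

We have $A_{i+1}-A_i=b(\tau-\tau_i)-8u+H_{i+1}-H_i$. This is at most $-2u$ when $\tau\le\tau_i+b/4$, and at least $2u$ when $\tau\ge\tau_{i+1}-b/4$. Consequently

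$$\Phi=A_i+\chi(A_{i+1}-A_i)\qquad\text{for }\ \tau_i-b/4\le\tau\le\tau_{i+1}+b/4, \tag{10}$$

where the first and last slabs extend to infinity. In particular, $\Phi=A_i$ at $\tau=\tau_i$.

The function $(y,z)\mapsto y+\chi(z-y)$ is convex and nondecreasing in both arguments. Since the slabs overlap, Φ is convex. Its gradient on a slab is $(1-\chi')\nabla A_i+\chi'\nabla A_{i+1}$, which has Lipschitz constant at most $1+(b^2+4g^2)/(2u)\le10$. So $\varphi$ is 1-smooth.

Moreover, $0\le\partial_\tau\Phi\le1/\sqrt r$ and $\|\nabla_x\Phi\|\le g\le1/r$. Thus Lemma 12 applies with $\Lambda=1/(5r)$, and it suffices to treat Problem (2) for $\varphi$.

*Step 3: what a correct path must satisfy.* Let $\Xi_i$ be the symmetric matrix with zero diagonal and entries $\xi_{ij}$ above it. The matrix $(t_i/r)I-(u/g)\Xi_i$ has trace $t_i$, and there $H_i\le h_i=-u$. Since $u/g\le r\sqrt{2u}$, this matrix is positive semidefinite whenever $\|\Xi_i\|_2\le y_0:=(8r^4u)^{-1/2}$.

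Hoeffding's inequality on a $1/4$-net of the unit sphere gives

$$\Pr(\|\Xi_i\|_2>y_0)\le2\cdot9^re^{-y_0^2/16}\le2e^{-2E^{1/5}} .$$

As $K\le\sqrt E$, all $K$ of these matrices are feasible with probability $1-o(1)$.

Let $x^{(i)}$ be the $x$-part of the algorithm's output at $t_i$. Call a cell $(\xi,c)$ of item $(i,j)$ *bad* if $\xi x^{(i)}_j\ge0$ and $c<J/2$. If a true cell is bad, then $H_i(x^{(i)})\ge-u/2-g^2/2\ge-5u/8$. When the matrix above is feasible, the error at $t_i$ is then at least $3u/80>\varepsilon$. So, outside an event of probability $o(1)$, success requires that no true cell is bad.

*Step 4: what an oracle call reveals.* Fix the algorithm's random choices. We simulate the oracle by *probes*, each of which asks whether one cell is true. We never probe a cell twice, and never probe an item whose true cell has been found. Given all answers so far, the true cells of the remaining items are independent and uniform on their unprobed cells. In particular, each probe succeeds with probability at least $1/(2J)$.

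To evaluate $H_i$ and $\nabla H_i$ at $x$, list all cells of the items $(i,j)$, $j\in[d]$, by decreasing value $g\xi x_j-g^2c$. Scan this list, probing where necessary, until the first true cell is reached. This takes at most $2J$ probes in expectation. Then continue through all cells whose value is within $2g^2$ of that cell's value. There are at most $6d\le2J$ of them.

The terms of $h_i$ that were not reached are more than $2g^2$ below a known term at $x$. All terms are $g$-Lipschitz, so deleting the unreached ones does not change $h_i$ on the ball of radius $g$ around $x$. The minimizer defining $H_i(x)$ lies in this ball, both before and after the deletion. Hence the probes determine $H_i(x)$ and $\nabla H_i(x)$.

By (10), one oracle call involves only two functions $H_i$, whose indices are determined by τ. So $q$ calls require at most $8Jq$ probes in expectation.

*Step 5: counting.* Call an item *exposed* if its true cell was found or if it received at least $d=J/4$ probes. The expected number of items with at least $d$ probes is at most $32q$. Each of the first $d$ probes of an item succeeds with probability at most $1/J$, so these probes expose at most $8q$ further items in expectation.

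If $q\le Kd/400$, Markov's inequality shows that with probability at least $4/5$, at least $Kd/2$ items are unexposed. Condition on the probe answers, which determine the output. An unexposed item has at least $J/2-J/4$ unprobed bad cells. Its true cell is therefore bad with probability at least $1/8$, independently of the other items.

The success probability is thus at most $1/5+(7/8)^{Kd/2}+o(1)$, which is below $1/2$ for large $E$. Averaging over the algorithm's random choices gives a fixed loss on which it succeeds with probability less than $1/2$. □

**Penalized paths.** The same bounds hold for approximately minimizing $F_\lambda$ for all $\lambda\ge0$. By the proof of Lemma 11, the best grid solution is an ε-minimizer of $F_\lambda$. Conversely, given δ-minimizers for all λ, Algorithm 2 produces an ε-path with one further call.

## 4 Applications

### 4.1 Matrix Completion and the Weighted Nuclear Norm

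Let $f(Z)=\sum_{(i,j)\in\Omega}\ell_{ij}(Z_{ij})$, where each $\ell_{ij}$ is convex with an $L$-Lipschitz derivative. Then $f$ is $L$-smooth for every observation pattern Ω. So Theorem 13 covers the squared, logistic, Huber and smoothed hinge losses. The lower bound concerns general losses and is not claimed for these particular ones.

For a weighted nuclear norm $\|R_1ZR_2\|_*$ with invertible $R_1,R_2$, substitute $\bar Z=R_1ZR_2$ as in [Giesen et al., 2012a]. Theorems 13 and 14 then apply, with smoothness measured in $\bar Z$.

### 4.2 Solution Paths for Robust PCA and Other Non-Smooth Losses

The entrywise $\ell_1$-loss of robust PCA is Lipschitz but not smooth. For convex losses that are Γ-Lipschitz in the Frobenius norm, one solution already needs $\Omega((\Gamma T/\varepsilon)^2)$ subgradient calls in high dimension. This is the bound of Nemirovsky and Yudin [1983] for the Euclidean ball, applied to losses that depend on one row of $Z$.

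**Theorem 15.** *For a convex Γ-Lipschitz loss, an ε-path for Problem (1) can be computed with $\tilde O((\Gamma T/\varepsilon)^2)$ evaluations of $f$ and a subgradient.*

*Proof.* Normalize $\Gamma=T=1$. In Definition 2, replace the second condition by $\|W\|\le1$. Then $(0,0)$ is a 1-certificate.

In Algorithm 1, replace the line search as follows. Let $Y^+$ minimize $\psi(X)+\|X-C\|$. By optimality, there is $W_Y\in\partial\psi(Y^+)$ with $\|W_Y\|\le1$ and $W_Y\bullet(C-Y^+)=\|C-Y^+\|$. Let $G_Y$ be the sum of $W_Y$ and a subgradient of $f$ at $C$. Then $\|G_Y\|\le2$, and (4) gives

$$\begin{aligned}F(X)&\ge f(C)+\|C-Y^+\|+\psi(Y^+)+G_Y\bullet(X-C)+D(X,W_Y)\\&\ge F(Y^+)+G_Y\bullet(X-C)+D(X,W_Y).\end{aligned}$$

So (9) holds. For $\zeta=\Delta/8$ we have $\kappa=2$, and every round makes a cut. The proof of Lemma 9 then yields a $\Delta/2$-certificate after at most $N$ rounds.

Let $0<\lambda\le1$. Since $\|W\|\le1$, the number $r$ of singular values above $\lambda/2$ is at most $4/\lambda^2$. Lemma 3 gives $\rho^2\le4\Delta/\lambda$. Case (i) of Lemma 7, with $\theta=\Delta/(576\ln(2eN))$, supplies the required prior for

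$$N=\tilde O\big(1+\rho^2/\Delta^2+\sqrt r/\Delta\big)=\tilde O\big(1/(\lambda\Delta)\big).$$

For any λ, the choice $r=0$, $\rho=1$ gives $N=\tilde O(\Delta^{-2})$. Thus one grid point costs $\tilde O(1/(\varepsilon\max(\lambda,\varepsilon)))$ calls.

The zero matrix minimizes $F_1$, so we run Algorithm 2 with $\lambda_{\min}=0$ and $\omega=1$. The proof of Lemma 11 applies with ν replaced by $0$, and then does not need Lemma 5. The grid points with $\max(\lambda,\varepsilon)\in(s/2,s]$ cost $\tilde O(\sqrt{s/\varepsilon}/(s\varepsilon))$ calls together. Summing over $s=2^j\varepsilon$ gives $\tilde O(\varepsilon^{-2})$. □

### 4.3 Solution Paths for Sparse Models

**Theorem 16.** *In Problem (1), replace the nuclear norm by $\sum_{j=1}^p\|z_j\|$ for a vector $z$ split into $p\ge2$ disjoint groups. This includes the $\ell_1$-norm. For smooth convex losses and $E\ge E_0$, the oracle complexity of the path is*

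$$\tilde\Theta\big(\sqrt E\,\min\{p,E^{1/3}\}^{1/2}\big).$$

*Proof.* Represent $z$ by the matrix whose $j$-th row contains $z_j$ in the columns of group $j$ and zeros elsewhere. Its singular values are the numbers $\|z_j\|$. We run the algorithms of Section 3 inside the space of these matrices, with singular vectors chosen group by group.

Then $U^TXV$ is always diagonal, so the block $\mathcal M_r(W)$ has dimension $r$. In Lemma 7, condition (ii) has $r$ in place of $r^2$. The density in case (i) becomes a product of Laplace densities of variance $2/\beta^2$, so condition (i) can be replaced by $1\le N^2\theta^2$. Lemma 10 now gives the cost $\tilde O(s^{-1/2}+\min\{r,E^{1/3}\})$. As in Theorem 13, each group of grid points costs

$$\tilde O\big(\sqrt E\,(1+\min\{r^{1/2},\ r^{-1/2}E^{1/3}\})\big),$$

which proves the upper bound.

For the lower bound, let $r=2d$ be the largest even integer not exceeding $\min\{p,E^{1/3}/7\}$. Select one coordinate from each of $r$ groups, and call these $y_1,\dots,y_r$. The proof of Lemma 12 with $S=\operatorname{diag}(y)$ reduces the task to the domain $y\ge0$, $\sum_jy_j=t$.

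Repeat the proof of Theorem 14 with this $d$, with $\tau=\sum_jy_j/\sqrt r$, and with $x_j=(y_{2j}-y_{2j-1})/2$. Only the feasibility check in Step 3 changes. The comparison point now has coordinates $t_i/r\pm u/g$. These are nonnegative, because $u/g=\sqrt{2ur}\le1/(2r)$. We obtain the lower bound $\Omega(Kd)=\Omega(\sqrt{rE})$. □

## 5 Conclusions

For smooth losses on large matrices, an entire regularization path is polynomially harder than one solution and polynomially easier than the product bound for grid search suggests. The exponent $4/5$ comes from a trade-off: the parts of a path that need many grid points allow only a small block of nearly active singular directions.

Three questions remain open:

- Can the upper bound be attained by a method with cheap iterations, without centroid computations?
- Is the exponent smaller for quadratic losses, where Hessian information can be reused along the path?
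- Can the logarithmic factors be removed?
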